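# Trading robustness for running time in least quartile difference regression: conditionally tight bounds in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least quartile difference (LQD) estimator minimizes an order statistic of the pairwise residual differences. The choice of this order statistic sets the number $t\le n/2$ of outliers tolerated among $n$ observations. The cost of this tolerance is studied for any fixed number $p$ of regressors and polynomially bounded integer data. Monte Carlo algorithms compute the estimator in time $\tilde O((nt)^p)$ and approximate its objective value within any fixed ratio $1+\varepsilon$ in time $\tilde O(n+t^{2p})$. Matching lower bounds are proved for $t=n^{\tau+o(1)}$, assuming that Max-SAT with clauses of unbounded width cannot be solved exponentially faster than by exhaustive search. The first exponent is then optimal for all $\tau>0$. The second is optimal for every ratio below 2 if $\tau>1/(2p)$, and for every polynomial ratio if $\tau>1/2$. Under this assumption, the LQD estimator with maximal breakdown point therefore has time exponent exactly $2p$, and the known bound $O(n^2\log n)$ in the plane cannot be improved by a polynomial factor.

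*Keywords:* Robust regression; Least quartile difference (LQD); Computational geometry; Conditional lower bounds; Hardness of approximation

## 1. Introduction

A robust regression estimator keeps a limited number of aberrant observations from carrying the fit away. The user selects the extent of this protection by a trimming parameter and pays for it in computing time. We ask how much of that payment is unavoidable for the *least quartile difference* (LQD) estimator of Croux et al. (1994), which combines a high breakdown point with good Gaussian efficiency.

Let the number $p\ge1$ of regressors be fixed. For a point $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ and a slope $\beta\in\mathbb R^p$, write $r_i(\beta)=y_i-\beta\cdot x_i$. An intercept would cancel in all residual differences.

**Definition 1.** Given $n$ points and an integer $h$ with $n/2\le h<n$, let $Q(\beta)$ be the $\binom h2$th smallest of the numbers $|r_i(\beta)-r_j(\beta)|$, $i<j$. An *LQD solution* is a slope attaining $r^*=\min_\beta Q(\beta)$. An *approximation with ratio* $\Gamma$ is a slope with $Q(\beta)\le\Gamma r^*$.

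The objective stays bounded when $t=n-h$ points are replaced arbitrarily, so we call $t$ the number of tolerated outliers. The maximal breakdown point is reached at $h=n/2+O(1)$.

A pair is *$r$-close* at $\beta$ if $|r_i(\beta)-r_j(\beta)|\le r$, and *$r$-far* otherwise. Thus $Q(\beta)\le r$ holds iff the number of $r$-far pairs is at most
$$v=\binom n2-\binom h2=tn-\binom{t+1}2,\qquad nt/2\le v\le nt .$$
By sorting the residuals, the far pairs can be counted in time $O(n\log n)$ and then listed in constant time each.

We use a RAM with $O(\log n)$-bit words, integer data of size $n^{O(1)}$, and rational slopes with $O(\log n)$ bits. The notation $\tilde O$ hides powers of $\log n$, $\|\cdot\|$ is the maximum norm, and $e_1,\dots,e_p$ are the unit vectors. Our lower bounds also cover algorithms that return only the value $r^*$, or a number in $[r^*,\Gamma r^*]$.

For $p=1$, Bernholt et al. (2007) compute the LQD solution in expected time $O(n^2\log n)$. Their approximation algorithm is also roughly quadratic, and neither bound improves when $t$ is small. Agulló (2002) gives an exchange heuristic for multiple regression. We know of no published lower bound that explains these running times. For least median of squares (LMS), Erickson et al. (2006) give an $O(n^{p+1}\log n)$ algorithm, and a nearly matching lower bound under a conjecture on affine degeneracy.

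The traditional evidence for quadratic barriers in the plane was the 3SUM hypothesis, which Alman and Vassilevska Williams (2026) refuted. The standard hypotheses on satisfiability with fixed clause width have fallen as well (see the overview in Bringmann and Gorbachev, 2026). We rely on the following assumption instead.

**Hypothesis 2.** For no $\delta>0$ is there a randomized algorithm with bounded error and running time $O(2^{(1-\delta)N})$ for this problem: given $m\le2^{N^{1/3}}$ clauses of arbitrary width on $N$ variables and an integer $1\le s\le m$, decide whether some assignment satisfies at least $s$ clauses.

If the hypothesis fails, CNF-SAT with polynomially many clauses is solvable in time $O(2^{(1-\delta)N})$, with $\delta$ independent of the polynomial. The recent refutations do not provide such an algorithm (see MIT Hardness Group, 2026; Wu and Xu, 2026).

In the lower bounds, $h=h(n)$ is an efficiently computable function with $t=n^{\tau+o(1)}$ for a constant $0<\tau\le1$. The results are as follows, where $\delta>0$ is arbitrary.

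| Task | Monte Carlo time | Time excluded by Hypothesis 2 |
|---|---|---|
| Exact solution | $\tilde O((nt)^p)$ | $O(n^{p(1+\tau)-\delta})$ |
| Fixed ratio in $(1,2)$ | $\tilde O(n+t^{2p})$ | $O(n^{2p\tau-\delta})$, if $\tau>1/(2p)$ |
| Ratio $n^c$, fixed $c>0$ | $\tilde O(n+t^{2p})$ | $O(n^{2p\tau-\delta})$, if $\tau>1/2$ |

At the maximal breakdown point, all three exponents equal $2p$. Under the hypothesis, the algorithms of Bernholt et al. therefore have the optimal exponent, and for $p\ge2$ the LQD is polynomially harder than the LMS. For $p\ge2$, the thresholds $2$ and $1/2$ are not artifacts of the proof: when $\tau<1/2$, ratio $2+\varepsilon$ is attainable in time $\tilde O(n+t^{p+1})$.

Section 2 translates clauses into congruences. Sections 3 and 4 turn these into regression data and prove the lower bounds. Sections 5 and 6 contain the matching algorithms.

## 2. Encoding clauses by congruences

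Both lower bounds start from the same intermediate problem.

**Definition 3.** A *system* consists of positive integers $T,U,M$ and affine functions $\varphi_j(\beta)=a_j\cdot\beta+c_j$, $1\le j\le J$, with repetitions allowed. All coefficients are nonnegative multiples of $1/M$, the entries of each $a_j$ sum to at most 1, and $c_j<1$. Put $\eta=1/(3M)$. The system is

- *positive* if some $\beta\in\{0,\dots,U-1\}^p$ makes at least $T$ of the values $\varphi_j(\beta)$ integers;
- *negative* if, for every $\beta\in\mathbb R^p$, fewer than $T$ of these values lie within distance $\eta$ of an integer.

In the positive case, the integer values belong to $\{0,\dots,U-1\}$.

The next proof combines two known devices. One is the approximation of a disjunction by a Chebyshev polynomial (Nisan and Szegedy, 1994; see Ahle et al., 2016, for Chebyshev polynomials in fine-grained reductions). The other is the encoding of discrete choices by residues modulo primes (Stockmeyer and Meyer, 1973; Lagarias, 1985).

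**Lemma 4.** *An instance of the problem in Hypothesis 2 can be transformed in time $2^{o(N)}$ into a system with*
$$J,T\le2^{o(N)},\qquad U\le2^{N/p+o(N)},\qquad M\le2^{N+o(N)}.$$
*The system is positive if $s$ clauses can be satisfied, and negative otherwise.*

**Proof.** Let $N$ be large, and delete repeated literals within clauses.

*Step 1: statements on few variables.* Put $D=\lceil\sqrt N\log_2(16m)\rceil=O(N^{5/6})$. The Chebyshev polynomial $C_D$ satisfies $|C_D|\le1$ on $[0,1]$ and $C_D(1+z)\ge\frac12(1+\sqrt{2z})^D$ for $z\ge0$. Hence $C_D(N/(N-1))\ge\frac12 2^{D/\sqrt N}\ge8m$, and
$$P(z)=C_D\Big(\frac{N-z}{N-1}\Big)\Big/C_D\Big(\frac N{N-1}\Big)$$
satisfies $P(0)=1$ and $|P(z)|\le1/(8m)$ for $1\le z\le N$.

For an assignment $\xi\in\{0,1\}^N$, let $F(\xi)$ be the sum of $1-P(z)$ over all clauses, where $z$ counts the true literals of the clause. Then $F(\xi)$ differs from the number $\mathrm{sat}(\xi)$ of satisfied clauses by at most $1/8$. Since $z$ is affine in $\xi$, we can write
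$$F(\xi)=\sum_{|I|\le D}f_I\,\xi^I,\qquad \xi^I=\prod_{i\in I}\xi_i .$$
This sum has $K\le(N+1)^D=2^{o(N)}$ terms. By Möbius inversion, each $f_I$ is a signed sum of at most $2^D$ values of $F$. So it is computable in time $2^{o(N)}$, and $|f_I|\le2^D(m+1)$.

Let $w_I$ be an integer nearest to $4Kf_I$. Then $\sum_Iw_I\xi^I$ differs from $4K\,\mathrm{sat}(\xi)$ by at most $K$. Form a list with $w_I$ copies of the statement "$\xi^I=1$" for each $w_I>0$, and $|w_I|$ copies of "$\xi^I=0$" for each $w_I<0$. The list has length $2^{o(N)}$, and $\mathrm{sat}(\xi)\ge s$ iff at least
$$T_0=4Ks-K+\sum_{w_I<0}|w_I|$$
of its statements are true.

*Step 2: residues.* Put $b=\lceil2\log_2N\rceil$ and split the variables into $B=\lceil N/b\rceil$ blocks of size at most $b$. By the prime number theorem, we can give each block $\nu$ its own prime $q_\nu\in(2^b,2^{b+1})$. We also give it a coordinate $k(\nu)\in\{1,\dots,p\}$, using each coordinate at most $\lceil B/p\rceil$ times.

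Every $\beta\in\mathbb Z^p$ encodes an assignment, in which block $\nu$ receives the lowest bits of $\beta_{k(\nu)}\bmod q_\nu$. By the Chinese remainder theorem, every assignment is encoded by a vector in $\{0,\dots,U-1\}^p$, where $U=2^{(b+1)\lceil B/p\rceil}$. Let $M=\prod_\nu q_\nu$.

A statement depends on a set $S$ of at most $D$ blocks. For each tuple of residues $(\rho_\nu)_{\nu\in S}$ that makes it true, introduce the function
$$\varphi(\beta)=\sum_{\nu\in S}\frac{\beta_{k(\nu)}-\rho_\nu}{q_\nu},$$
with its constant term reduced modulo 1. Its linear coefficients sum to at most $B/2^b\le1$. For $\beta\in\mathbb Z^p$, its value is an integer iff $\beta_{k(\nu)}\equiv\rho_\nu\pmod{q_\nu}$ for all $\nu\in S$, as one sees by clearing denominators.

Each statement yields at most $2^{(b+1)D}$ functions, so there are $J_0\le2^{o(N)}$ in total. At an integer vector, the number of integer values equals the number of true statements. Finally, add $J_0+1$ copies of each coordinate function $\beta_k$, and put $T=T_0+p(J_0+1)$.

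*Step 3: correctness.* If $s$ clauses can be satisfied, the system is positive by construction. Conversely, let at least $T$ values be within $\eta$ of an integer at some real $\beta$. Every coordinate function is among them, since $J_0+(p-1)(J_0+1)<T$. So $\|\beta-\beta'\|\le\eta$ for some $\beta'\in\mathbb Z^p$. At $\beta'$, at least $T_0$ of the first $J_0$ functions are within $2\eta<1/M$ of an integer. Their values are multiples of $1/M$ and hence integers. Thus $\beta'$ encodes an assignment satisfying at least $s$ clauses. □

## 3. Bounding the cost of exact solutions

The condition $\varphi_j(\beta)\in\{0,\dots,U-1\}$ describes $U$ equally spaced hyperplanes. Far fewer than $U$ data points can generate them, because a long arithmetic progression is the difference set of two short ones. This is the baby-step giant-step principle of Shanks (1971).

To obtain the product $nt$, the majority of the data must form one of these progressions, and almost all pairs must remain close. We therefore detect a coincidence of residuals with two points placed on opposite sides of the majority.

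Given a system, put $L=\lceil3U/n\rceil$ and $g=JL$. Assume that $n$ is large, $g=o(t)$ and $T=o(n)$. Let $\ell$ be the largest integer for which
$$E=\binom h2-T-\binom{\ell+(2p+1)g}2-\binom{g+2}2 \tag{1}$$
is nonnegative. Then $\ell=h-o(n)\ge n/3$, so $L\ell\ge U$. Maximality gives $E<\ell+(2p+1)g\le2\ell$, so we can write $E=E_1+E_2$ with integers $0\le E_1,E_2\le\ell$. Put
$$V=U+\ell,\qquad W=L\ell+2V,\qquad R=4W.$$
The data set consists of:

1. the *ruler* $(0,y)$, $y=1,\dots,\ell$;
2. for $1\le j\le J$ and $1\le i\le L$, an *upper probe* $(a_j,\,i\ell-c_j+R)$ and a *lower probe* $(a_j,\,i\ell-c_j-R)$;
3. $g$ copies of each of the $2p$ *guards* $(\pm e_k,\,R-U)$;
4. two *adjusters* $(0,E_1-R)$ and $(0,E_2-R)$;
5. *padding* $(0,4R),(0,8R),\dots$, until there are $n$ points.

Items 1–4 use $\ell+(2p+1)g+g+2\le h+t$ points, so this is possible.

**Lemma 5.** *For these data, $r^*\le R$ if the system is positive, and $r^*>R$ if it is negative.*

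**Proof.** Here "close" means $R$-close. Let $Z(\beta)$ count the indices $j$ with $\varphi_j(\beta)\in\{0,\dots,L\ell-1\}$. It suffices to show that the number of close pairs is at most
$$\binom h2-T+Z(\beta) \tag{2}$$
for every $\beta$, with equality when $\|\beta\|\le U$.

The two probes with indices $(j,i)$ have residuals $z\pm R$, where $z=i\ell-\varphi_j(\beta)$. A ruler point $(0,y)$ is close to both iff $y=z$. It is close to at least one if $|y-z|\le2R$. The numbers $i\ell-y$ run through $0,\dots,L\ell-1$ exactly once. Hence there are at most $g\ell+Z(\beta)$ close pairs between ruler and probes, with equality if all $|y-z|\le2R$. For every $\beta$, the adjusters form exactly $E$ close pairs with the ruler.

Call the upper probes and guards *upper points*, and the lower probes and adjusters *lower points*.

Suppose first that $\|\beta\|\le V$. The residuals of the upper points, the ruler and the lower points lie within $W$ of $R$, $0$ and $-R$, respectively. So all pairs inside these three classes are close, no upper point is close to a lower point, and no padding point is close to any other point. Also, all $|y-z|\le2W$. The guards form at most $2pg\ell$ close pairs with the ruler. Equality holds for $\|\beta\|\le U$, since their residuals then lie in $[R-2U,R]$. The total is at most
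$$\binom\ell2+\binom{(2p+1)g}2+\binom{g+2}2+g\ell+Z(\beta)+2pg\ell+E, \tag{3}$$
with equality for $\|\beta\|\le U$. By (1), this expression equals (2).

Now let $\|\beta\|>V$. Each term of (3) still bounds the close pairs of its kind. One guard has residual greater than $R+\ell$, so its $g$ copies are far from the whole ruler. This lowers the bound by $g\ell$.

Two kinds of pairs may have become close. There are $(2p+1)g(g+2)$ pairs of an upper and a lower point. Further, each of the $(2p+2)g$ probes and guards is close to at most one padding point. These gains total $O(g^2)$, which is less than $g\ell$. So (2) remains an upper bound. □

**Theorem 6.** *Assume Hypothesis 2, and let $t=n^{\tau+o(1)}$ with $0<\tau\le1$. For no $\delta>0$ can an LQD solution with $p$ regressors be computed in time $O(n^{p(1+\tau)-\delta})$.*

**Proof.** Suppose that such an algorithm exists. Choose a rational $\mu<1$ with
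$$\mu\,p(1+\tau)>1>\mu\,(p(1+\tau)-\delta).$$
Apply Lemma 4 and put $n=2^{\lceil\mu N\rceil}$. Then $t=2^{\mu\tau N+o(N)}$, whereas $g\le2^{\max\{0,\,1/p-\mu\}N+o(N)}$. So $g=o(t)$ and $T=o(n)$, and the data can be built in time $n^{1+o(1)}$.

Multiplying all coordinates by $M$ makes them integers of size $n^{O(1)}$ and multiplies $Q$ by $M$. By Lemma 5, the algorithm decides the given instance. The total time is $O(2^{(1-\delta')N})$ for some $\delta'>0$, a contradiction. □

## 4. Bounding the cost of approximate solutions

The data of Section 3 do not separate the two cases by a constant ratio. To obtain such a gap, we build both progressions from outliers. The majority now supplies a fixed number of close pairs and restricts the slope.

Given a system, put $L=\lceil\sqrt U\rceil$. Choose an integer $V\ge\max\{4U,(p+2)(n+1)^{p+1}\}$ and put $H=10pVn^p$. The data consist of groups, whose *heights* are distinct multiples of $H$. There are two variants, A and B.

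1. The *test group* $j$, for $1\le j\le J$, has height $jH$. It contains $(0,\,jH-i)$ and $(a_j,\,jH+iL-c_j)$ for $0\le i<L$.
2. Variant A has *extra groups* of coinciding points at $(0,(J+1)H),(0,(J+2)H),\dots$, with exactly $h-1-T$ internal pairs in total. One group of the largest possible size, followed by groups of size two, achieves this with $O(\sqrt n)$ points. Variant B has no extra groups.
3. Let $g$ be the number of points in items 1 and 2. The *core* has height 0 and contains $3(g+p+1)$ copies of each *anchor* $(3\eta e_k/V,\,0)$, $1\le k\le p$. In variant A, copies of the origin complete it to $h-1$ points. In variant B, it also contains one point $(0,\omega)$ and $T$ copies of $(0,-\omega)$, where $\omega=\eta/2+\eta/V$, and copies of the origin complete it to $h$ points.
4. *Padding* points $((i,i^2,\dots,i^p),\,-Hi^{p+1})$, $i=1,2,\dots$, bring the total to $n$. Each is a group of height $-Hi^{p+1}$.

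Again assume that $n$ is large, $g=o(t)$ and $T=o(n)$. The construction is then possible, and at least $n/3$ core points have $x=0$.

**Lemma 7.** *If the system is negative, then $r^*>\eta(1-1/V)$. If it is positive, then $r^*\le5\eta U/V$ in variant A and $r^*\le\eta/2+5\eta U/V$ in variant B. These statements remain true if every coordinate is changed by at most $\sigma=\eta/(4pV^2)$.*

**Proof.** Put $\lambda=\lambda(\beta)=\eta\max\{1,\|\beta\|/V\}$. The perturbation changes a residual difference by at most
$$2\sigma(1+p\|\beta\|)\le\lambda/V. \tag{4}$$
All residuals below refer to the unperturbed data.

In test group $j$, two points of the same type have residuals at least 1 apart. For points of different types, the differences are $i'L+i-\varphi_j(\beta)$, where $i'L+i$ runs through $0,\dots,L^2-1$ exactly once.

Let the system be positive, and take a slope $\beta$ that witnesses this. The test groups contain at least $T$ pairs with difference zero. The residuals of the anchors lie in $[-3\eta U/V,0]$. In variant A, the core and the extra groups therefore contain $\binom{h-1}2+h-1-T=\binom h2-T$ pairs with difference at most $3\eta U/V$. In variant B, all but $T$ of the $\binom h2$ core pairs have difference at most $\omega+3\eta U/V$. Together with (4), this gives both upper bounds.

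Let the system be negative. By (4), it suffices to show that fewer than $\binom h2$ pairs are $\lambda$-close at every $\beta$.

*Case 1: $\|\beta\|\le V$.* Here $\lambda=\eta$. A residual differs from the height of its group by at most $\max\{L^2+V+1,\,pVn^p\}\le0.3H$. So close pairs occur only inside groups. Test group $j$ contains at most one, and only if $\varphi_j(\beta)$ is within $\eta$ of an integer. The test groups thus contribute fewer than $T$ pairs. The other groups contribute at most $\binom h2-T$; in variant B this follows from $2\omega>\eta$.

*Case 2: $\|\beta\|>V$.* Choose $k$ with $|\beta_k|=\|\beta\|$. The $k$th anchor has a residual of absolute value $3\lambda$. The core points with $x=0$ have residuals of absolute value at most $\lambda$. So at least $3(g+p+1)\cdot n/3$ core pairs are far, and at most $\binom h2-(g+p+1)n$ are close. Fewer than $gn$ pairs involve a point from items 1 and 2.

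It remains to show that no point is close to $p+2$ padding points, since the padding then takes part in at most $(p+1)n$ close pairs. If a point with residual $z$ were, the polynomial
$$Hu^{p+1}+\beta_pu^p+\dots+\beta_1u+z$$
would have absolute value at most $\lambda$ at $p+2$ distinct integers in $[1,n]$. The Lagrange basis polynomials for these nodes have coefficients of absolute value at most $(n+1)^{p+1}$. Hence
$$|\beta_k|\le(p+2)(n+1)^{p+1}\lambda\le V\lambda=\eta\|\beta\|,$$
which contradicts $\eta<1$. □

**Theorem 8.** *Assume Hypothesis 2, and let $t=n^{\tau+o(1)}$ with $1/(2p)<\tau\le1$. For no $\delta>0$ and no fixed $\Gamma<2$ can the LQD with $p$ regressors be approximated with ratio $\Gamma$ in time $O(n^{2p\tau-\delta})$. If $\tau>1/2$, the same holds for the ratio $n^c$ with any fixed $c>0$.*

**Proof.** Choose a rational $\mu<1$ with $2p\tau\mu>1>(2p\tau-\delta)\mu$. Apply Lemma 4 and put $n=2^{\lceil\mu N\rceil}$. Then $T=o(n)$, and the test groups contain $2JL\le2^{N/(2p)+o(N)}=o(t)$ points. So variant B is available. If $\tau>1/2$, then $\sqrt n=o(t)$, and variant A is available too.

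We have $U,M\le n^{O(1)}$. Let $V$ be a sufficiently large fixed power of $n$. The ratio between the bounds in Lemma 7 then exceeds $\Gamma$ in variant B and $n^c$ in variant A. Multiplication by $6MV$ makes the coordinates integers of size $n^{O(1)}$. The data are built in time $n^{1+o(1)}$, so an algorithm as in the statement would contradict Hypothesis 2. □

Theorem 8 does not depend on ties in the data. Lemma 7 allows us to move each point randomly on a fine grid of polynomial size, which puts the data in general position with high probability.

The large gap also transfers the bound to the *least trimmed differences* estimator of Stromberg et al. (2000), which minimizes the sum of the $\binom h2$ smallest squared differences. This sum lies between $Q(\beta)^2$ and $n^2Q(\beta)^2$.

**Corollary 9.** *Assume Hypothesis 2, and let $h=n/2+O(1)$ and $\delta>0$. Neither the LQD nor the least trimmed differences objective can be approximated within a polynomial ratio in time $O(n^{2p-\delta})$.*

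## 5. Attaining the bound for exact solutions

Like Bernholt et al. (2007), we first decide whether $r^*\le r$ for a given $r\ge0$. "Close" and "far" now refer to $r$, and a slope is *feasible* if it has at most $v$ far pairs.

This is linear programming with few violated constraints (Matoušek, 1995; Chan, 2005). For $p=2$, Chan's planar algorithm already gives the bound we need. For general $p$, we combine random sampling in the manner of Clarkson (1995) with branching on violated constraints.

Put $v'=Cv\ln n$, where $C$ is a sufficiently large constant depending on $p$. A *pivot* is a slope with at most $v'$ far pairs.

**Lemma 10.** *If an affine subspace $A\subseteq\mathbb R^p$ contains a feasible slope, a pivot in $A$ can be found with high probability in time $\tilde O(n)$.*

**Proof.** If $2v>\binom n2$, every slope is a pivot. Otherwise, draw $\lfloor\binom n2/(2v)\rfloor=O(n)$ pairs independently and uniformly. Look for a slope in $A$ at which all of them are close. This is a linear program in fixed dimension and takes linear time (Megiddo, 1984). With probability at least $1/2$, the sample avoids the far pairs of a fixed feasible slope in $A$, so that a solution exists.

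As $\beta$ varies, only $O(n^{2p})$ sets of far pairs occur, at most one for each face of an arrangement of $O(n^2)$ hyperplanes. The sample misses a given set of more than $v'$ pairs with probability at most $e^{-v'/(4v)}=n^{-C/4}$. By the union bound, a pivot is found with probability at least $1/3$. We repeat the trial $O(\log n)$ times and check each result by counting. □

**Algorithm 1.**

```
DESCEND(affine subspace A, value r)
  Search for a pivot β0 in A, and return false if none is found
  if β0 is feasible, return β0
  List the ordered pairs (i,j) with r_i(β0) − r_j(β0) > r
  Form the nonempty sets A_ij = {β in A : r_i(β) − r_j(β) = r} for these pairs
  if A is a line
      Return a feasible point among the A_ij, if there is one
  else
      do for each A_ij
          if DESCEND(A_ij, r) returns a slope, return it
      enddo
  endif
  return false
```

**Theorem 11.** *For $1\le t\le n/2$, an LQD solution with $p$ regressors can be computed with high probability in time $\tilde O((nt)^p)$.*

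**Proof.** Since $\beta_0\notin A_{ij}$, each $A_{ij}$ has dimension one less than $A$.

Suppose that $\beta^*\in A$ is feasible and $\beta_0$ is not. Move from $\beta^*$ towards $\beta_0$. Let $\beta'$ be the last point at which all pairs that are close at $\beta^*$ are still close. Then $\beta'$ is feasible, so $\beta'\ne\beta_0$. Some difference $r_i-r_j$ equals $r$ at $\beta'$ and exceeds $r$ immediately afterwards. Being affine, it exceeds $r$ at $\beta_0$. Hence $(i,j)$ is listed and $\beta'\in A_{ij}$. By Lemma 10 and induction, DESCEND$(\mathbb R^p,r)$ finds a feasible slope with high probability if one exists.

If $A$ is a line, we must test at most $v'$ candidate points. Treat the two rays from $\beta_0$ separately. Let $f(\beta)$ count the pairs that are close at $\beta_0$ and far at $\beta$. Each pair is close on an interval, so $f$ is nondecreasing along the ray. One value of $f$ costs time $O(n\log n+v')$: count all far pairs at $\beta$ and subtract the listed ones among them.

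Binary search finds the farthest candidate $\beta_1$ with $f(\beta_1)\le v$. Candidates beyond it are infeasible, and if it does not exist, all candidates on the ray are. At most $v+v'$ pairs are far at $\beta_1$, and we list them. A pair that is close at both $\beta_0$ and $\beta_1$ is close in between, so only $O(v')$ pairs matter on this segment. Sorting the endpoints of their intervals and sweeping, as in the decision method of Bernholt et al., gives the number of far pairs at every remaining candidate.

Each call thus takes time $\tilde O(v)$ apart from recursion. There are $O((v')^{p-1})$ calls, so the decision takes time $\tilde O((nt)^p)$.

Finally, $r^*$ is the optimum of a linear program in $p+1$ variables, given by the best choice of $\binom h2$ pairs. It is therefore a fraction with numerator and denominator at most $n^c$, for a constant $c$. Bisection with $O(\log n)$ decisions confines it to an interval shorter than $n^{-2c}$, and continued fractions recover it. A last call with $r=r^*$ yields the slope. □

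## 6. Attaining the bound for approximate solutions

For an approximation, all but $\tilde O(t)$ points can be merged into a bounded number of weighted points. The idea resembles the coresets for fitting with outliers of Har-Peled and Wang (2004). We use one standard fact: among $w$ positively weighted closed slabs in $\mathbb R^d$, with $d$ fixed, a point of largest total weight can be found in time $\tilde O(w^d)$. For this, one works in the span of the normals and sweeps every line that is an intersection of bounding hyperplanes.

**Theorem 12.** *For $1\le t\le n/2$ and fixed $\varepsilon>0$, an approximation with ratio $1+\varepsilon$ can be computed with high probability in time $\tilde O(n+t^{2p})$.*

**Proof.** For $t>n/16$, Theorem 11 suffices. So let $t\le n/16$, and let $\varepsilon$ be rational. We describe a trial that, given $r\ge0$, either fails or returns a slope with $Q(\beta)\le(1+\varepsilon)r$. It succeeds with probability at least $1/3$ if a feasible slope $\beta^*$ exists.

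*Sampling.* Call a point *central* if its residual at $\beta^*$ is within $r$ of the median residual. Every other point is far from at least $n/2$ points. Since $v\le nt$, at most $4t$ points are not central.

Draw $\lfloor n/(8t)\rfloor$ points independently and uniformly. With probability at least $1/2$, all are central; assume this event. Translate the data so that the first sampled point is the origin. This leaves $Q$ unchanged, and central points now satisfy $|r_i(\beta^*)|\le2r$.

Choose a basis $b_1,\dots,b_d$ of the span of the sampled $x$-vectors, always taking a sampled vector farthest from the span of those already chosen. In the associated unnormalized Gram–Schmidt basis, every sampled vector has coefficients in $[-1,1]$. Back substitution bounds the absolute value of its coefficient at $b_k$ by $2^{d-k}$.

Call a data point *inner* if $x_i=\sum_k\gamma_kb_k$ with $\sum_k|\gamma_k|\le2^p$. All sampled points are inner. The set of inner points is determined by at most $p+1$ data points, so there are $O(n^{p+1})$ possibilities for it. The sample misses a given set of more than $t'=Ct\ln n$ points with probability at most $n^{-C/16}$. For large $C$, with high probability at most $t'$ points are not inner.

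*Merging.* Put $\theta=\varepsilon r/8$, and cover $[-2r,2r]$ by $O(1)$ closed intervals of length $\theta/2^p$. Prescribing an interval for the residual of each basis point defines a *cell* of slopes. There are $O(1)$ cells, and one contains $\beta^*$. Within a cell, the residual of an inner point varies by at most $\theta$.

For each cell, pick a slope $\beta_0$ in it. Replace every inner point by $(0,y_i')$, where $y_i'$ is $r_i(\beta_0)$ rounded to a multiple of $\theta$. For $r=0$ there is one cell and nothing is rounded. Throughout the cell, each residual changes by at most $2\theta$, and each difference by at most $\varepsilon r/2$.

In the cell of $\beta^*$, central inner points have $|y_i'|\le2r+2\theta$ and so take only $O(1)$ values. The modified data then have at most $t'+4t+O(1)$ distinct points. We discard cells in which there are more.

*Searching.* In each remaining cell, look for a slope at which at least $\binom h2$ modified pairs, counted with multiplicity, are $(1+\varepsilon/2)r$-close. This is a problem on $\tilde O(t^2)$ weighted slabs in $\mathbb R^p$, where the slabs defining the cell receive a large weight. It takes time $\tilde O(t^{2p})$. The slope $\beta^*$ qualifies, and every qualifying slope has $Q(\beta)\le(1+\varepsilon)r$. This completes the trial.

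By the proof of Theorem 11, $r^*=0$ or $n^{-c}\le r^*\le n^c$. Run $O(\log n)$ trials for $r=0$ and for each of the $O(\log n)$ values $n^{-c}(1+\varepsilon)^i$ needed to cover this range. With high probability, the smallest successful value gives ratio $(1+\varepsilon)^2$. Rescaling $\varepsilon$ proves the theorem. □

It remains to explain the thresholds in Theorem 8. With fewer than about $\sqrt{2n}$ outliers, the close pairs cannot be collected from separate clusters.

**Lemma 13.** *If $\binom{t+2}2<n$ and $Q(\beta)\le r$, then $h$ residuals at $\beta$ lie in an interval of length $2r$.*

**Proof.** Suppose not, and sort the residuals. For $i=1,\dots,t+1$, the residuals of ranks $i$ and $i+h-1$ differ by more than $2r$. These $t+1$ couples are disjoint, because $n>\binom{t+2}2\ge2t+1$. Every point outside a couple is far from at least one of its members. The number of far pairs is therefore at least
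$$(t+1)+(t+1)(n-2t-2)+2\binom{t+1}2=v+n-\binom{t+2}2>v,$$
a contradiction. □

**Theorem 14.** *If $\binom{t+2}2<n$ and $\varepsilon>0$ is fixed, an approximation with ratio $2+\varepsilon$ can be computed with high probability in time $\tilde O(n+t^{p+1})$.*

**Proof.** For large $n$ we have $t\le n/16$. Change only the searching step in the proof of Theorem 12. Look for a slope in the cell and a number $\alpha$ such that at least $h$ modified residuals lie within $r+2\theta$ of $\alpha$. This is a problem on $\tilde O(t)$ weighted slabs in $\mathbb R^{p+1}$. By Lemma 13, $\beta^*$ qualifies. At any qualifying slope, $h$ original residuals lie within $r+4\theta$ of $\alpha$, so $Q(\beta)\le(2+\varepsilon)r$. The search over $r$ and the rescaling of $\varepsilon$ are as before. □

For $p\ge2$ and $1/(2p)<\tau<1/2$, this running time is polynomially smaller than $t^{2p}$. Under Hypothesis 2, the complexity in this range therefore drops at ratio 2.

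To summarize for the plane, and under Hypothesis 2: tolerating $t=n^{\tau+o(1)}$ outliers has time exponent $1+\tau$ for an exact LQD solution. For $\tau>1/2$, it has exponent $2\tau$ for every approximation ratio from $1+\varepsilon$ to $n^c$. At the maximal breakdown point, only subpolynomial factors can still be gained over Bernholt et al. (2007) in the worst case. Our bounds do not settle whether their logarithmic factor is necessary.
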